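# A Short Proof of the Identifiability of Fiber Directions in Diffusion MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-tensor model describes the diffusion MRI signal in a voxel where several fibers cross. Wong, Lee, Paul and Peng showed that, for axially symmetric tensors, a single $b$-value identifies the fiber directions, however many there are. This paper proves their identifiability theorem in a few lines from the identity theorem for power series and the triangle inequality. The proof shortens the classical analytic continuation argument for directional mixtures: by following the axis of the most anisotropic component, it avoids all general position arguments. A short proof is also given of their second theorem, on direction smoothing, under conditions stated here and with a corrected limiting covariance.

## 1. Introduction

Diffusion magnetic resonance imaging (dMRI) infers the orientation of white matter fibers from the way a signal decays along different gradient directions. Where fibers cross, the signal is commonly modeled as a mixture with one diffusion tensor per fiber population (Tuch et al., 2002). At a single $b$-value this mixture does not determine its tensors (Scherrer and Warfield, 2010). Tabelow, Voss and Polzehl (2012) work with axially symmetric tensors that share their eigenvalues. Wong et al. (2016, Theorem 1) keep only the axial symmetry and show that the directions, the eigenvalue gaps and suitably rescaled weights are identifiable. Their estimation method rests on this theorem, which is our main subject.

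The closest earlier work belongs to directional statistics. Each term of the model is a multiple of a Watson density. The theorem can therefore also be deduced from Kent (1983), who treats finite mixtures of exponentials of polynomials on spheres and related manifolds. The classical method reduces identifiability to linear independence (Yakowitz and Spragins, 1968), passes to a circle, continues the angle to complex values, and orders the terms by their growth, in the spirit of Teicher (1963). It remains in use: Syrota et al. (2026, Lemma B.19) use an imaginary argument for von Mises–Fisher mixtures, and Aboussalah (2026) builds on Kent's result for cylindrical ones.

Most of the work in this method goes into keeping all the components apart, first on the circle and then in their growth rates. Our observation is that, for the multi-tensor model, none of that work is needed. The proof has three steps.

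**Step 1:** Encode each component by a vector along its fiber, with squared length proportional to its eigenvalue gap.

**Step 2:** In a supposed linear relation, take a longest vector and *any* great circle through its direction.

**Step 3:** Make the angle imaginary. The chosen term then outgrows all the others, because no other vector has as long a projection on its axis.

The idea of Step 3 is Kent's, and taking an extreme exponent is a familiar device for exponential sums. What this paper adds is the use of Step 2 to replace both separation arguments.

Section 2 recalls the model, and Section 3 states the identifiability theorem with a consequence for finite gradient designs. Section 4 treats the smoothing theorem of Wong et al. (2016, Theorem 2). Section 5 compares the arguments with earlier ones. Complete proofs are in the Supplemental Material appended below.

## 2. Tensor models

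Let $\mathcal V$ be the unit sphere in $\mathbb R^3$, and let $\mathcal M$ be $\mathcal V$ with antipodal points identified. Consider a voxel with $J$ fiber populations, having proportions $p_j>0$ and tensors $\alpha_j\mathbf m_j\mathbf m_j^\top+\xi_j\mathbf I_3$, where $\alpha_j\ge0$, $\xi_j>0$ and $\mathbf m_j\in\mathcal M$. Its noiseless signal along $\mathbf u\in\mathcal V$ is

$$
\bar S(\mathbf u)=S_0\sum_{j=1}^J\tau_j\exp\{-b\alpha_j(\mathbf u^\top\mathbf m_j)^2\}
=S_0\sum_{j=1}^J\tau_j\exp\{-(\mathbf a_j^\top\mathbf u)^2\}. \tag{1}
$$

Here $S_0,b>0$ are known, $\tau_j=p_je^{-b\xi_j}$, and $\mathbf a_j=\sqrt{b\alpha_j}\,\mathbf m_j$ is defined up to sign. The parameter vector is $\boldsymbol\gamma=(\tau_j,\alpha_j,\mathbf m_j)_{j\le J}$.

Under Rician noise of known level $\sigma$, the observed signal satisfies $\mathbb E S^2(\mathbf u)=\bar S^2(\mathbf u)+2\sigma^2$. Its distribution thus determines $\bar S(\mathbf u)$, so it suffices to study (1).

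## 3. Voxel-wise identification of diffusion directions

### 3.1. Identifiability for any number of components

Three changes trivially leave (1) unaltered: relabeling the components, splitting one into identical copies, and changing $\mathbf m_j$ when $\alpha_j=0$. Identifiability is necessarily understood modulo these. Accordingly, call $\boldsymbol\gamma$ *reduced* if identical components have been merged, so that $\mathbf a_j\ne\pm\mathbf a_k$ for $j\neq k$.

**Theorem 1.** *Let $\boldsymbol\gamma$ and $\boldsymbol\gamma'$ be reduced parameter vectors with arbitrary numbers $J$ and $J'$ of components. If they give the same signal (1) on $\mathcal V$, then $J=J'$. Moreover, after relabeling, $\tau_j=\tau_j'$ and $\alpha_j=\alpha_j'$ for all $j$, and $\mathbf m_j=\mathbf m_j'$ in $\mathcal M$ whenever $\alpha_j>0$.*

Section S1 contains the proof. The theorem allows equal eigenvalue gaps, coplanar fibers, parallel fibers with different gaps, and an isotropic component.

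### 3.2. Finitely many gradient directions

A statement for arbitrary $J$ cannot refer to one fixed set of $m$ gradient directions. Indeed, if $J>m$, the $J$ components are linearly dependent on that set, so the weights can be perturbed without changing the measurements. Once $J$ is bounded, however, Theorem 1 combines with a general result of Sontag (2002) to cover finite designs.

**Corollary 1.** *Fix $I\ge1$ and $m\ge 8I+1$. Almost every $(\mathbf u_1,\dots,\mathbf u_m)\in\mathcal V^m$ has the following property. The conclusion of Theorem 1 holds for all reduced $\boldsymbol\gamma,\boldsymbol\gamma'$ with $J,J'\le I$ whose signals agree at $\mathbf u_1,\dots,\mathbf u_m$.*

The deduction is in Section S2. For the upper bound of four components used by Wong et al. (2016), 33 generic directions suffice.

## 4. Spatial smoothing of diffusion directions

### 4.1. The smoothing estimator

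Let $(S_i,\mathbf V_i)$, $i=1,\dots,n$, be independent and identically distributed. Here $S_i\in\mathbb R$ is a location with density $f_S$, and $\mathbf V_i\in\mathcal M$ is a direction. Put $d^*(\mathbf u,\mathbf v)=\arccos|\mathbf u^\top\mathbf v|$. The target $\mathbf v_0$ at location $s_0$ minimizes $\mathbb E\{d^{*2}(\mathbf V_1,\mathbf v)\mid S_1=s_0\}$ over $\mathbf v$.

Complete $\mathbf v_0$ to an orthonormal basis $\mathbf v_0,\mathbf e_1,\mathbf e_2$, and write $\operatorname{sinc}r=(\sin r)/r$. The point with logarithmic coordinate $\boldsymbol\theta=(\theta^{(1)},\theta^{(2)})^\top$ is

$$
\mathbf v(\boldsymbol\theta)=\cos\|\boldsymbol\theta\|\,\mathbf v_0+\operatorname{sinc}\|\boldsymbol\theta\|\,(\theta^{(1)}\mathbf e_1+\theta^{(2)}\mathbf e_2),
$$

so the target has coordinate $\mathbf 0$. Let $\boldsymbol\theta_i$ be the coordinate of whichever of $\pm\mathbf V_i$ is nearer to $\mathbf v_0$, so that $\|\boldsymbol\theta_i\|=d^*(\mathbf V_i,\mathbf v_0)$.

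Set $\psi(\boldsymbol\omega,\boldsymbol\theta)=d^{*2}(\mathbf v(\boldsymbol\omega),\mathbf v(\boldsymbol\theta))$, with gradient $\boldsymbol\psi_1$ and Hessian $\boldsymbol\psi_2$ in $\boldsymbol\theta$. For a kernel $K$ and $K_h(\cdot)=K(\cdot/h)/h$, the estimator is a stationary point of

$$
M_n(\boldsymbol\theta)=\sum_{i=1}^n hK_h(S_i-s_0)\,\psi(\boldsymbol\theta_i,\boldsymbol\theta).
$$

Finally, let $\boldsymbol\mu(s)$ and $\boldsymbol\Sigma(s)$ be the mean and covariance of $\boldsymbol\theta_1$ given $S_1=s$, and let $\boldsymbol\Psi(s)=\mathbb E\{\boldsymbol\psi_2(\boldsymbol\theta_1,\mathbf 0)\mid S_1=s\}$.

### 4.2. Theoretical results

We use four conditions.

- **(A1)** For some $R<\pi/2$, the conditional laws of $\boldsymbol\theta_1$ given $S_1=s$ are supported in $\{\|\boldsymbol\omega\|\le R\}$.
- **(A2)** $f_S$ and $\boldsymbol\mu$ are twice continuously differentiable near $s_0$, with $f_0=f_S(s_0)>0$. Both $\boldsymbol\Sigma$ and $\boldsymbol\Psi$ are continuous at $s_0$.
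- **(A3)** $K$ is bounded, $K(x)=O(|x|^{-4})$ as $|x|\to\infty$, $\int K=1$ and $\int xK(x)\,dx=0$.
- **(A4)** $h\to0$ and $nh\to\infty$.

**Theorem 2.** *Under (A1)–(A4), the matrix $\boldsymbol\Psi_0=\boldsymbol\Psi(s_0)$ is positive definite, and the following hold.*

*(a) There are random vectors $\hat{\boldsymbol\theta}_n$ that solve $\nabla M_n(\boldsymbol\theta)=\mathbf 0$ with probability tending to one and converge to $\mathbf 0$ in probability.*

*(b) If also $nh^5=O(1)$, then $\sqrt{nh}\,(\hat{\boldsymbol\theta}_n-h^2\boldsymbol\eta)\Rightarrow\mathcal N_2(\mathbf 0,\boldsymbol\Omega)$, where*

$$
\boldsymbol\eta=2\int x^2K(x)\,dx\;\boldsymbol\Psi_0^{-1}\left\{\frac{f_S'(s_0)}{f_0}\boldsymbol\mu'(s_0)+\frac12\boldsymbol\mu''(s_0)\right\},
\qquad
\boldsymbol\Omega=\frac{4\int K^2}{f_0}\,\boldsymbol\Psi_0^{-1}\boldsymbol\Sigma(s_0)\boldsymbol\Psi_0^{-1}.
$$

Section S3 contains the proof. It also shows that any two consistent sequences of solutions agree with probability tending to one.

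The bias $\boldsymbol\eta$ is that of Wong et al. (2016). Their arXiv version prints the covariance as $4(\int K^2)\boldsymbol\Psi_0^{-1}\boldsymbol\Sigma(s_0)$, which needs correction. To see this, multiply the locations, $s_0$ and $h$ by $c>0$. The estimator and $h^2\boldsymbol\eta$ are unchanged, so the limiting covariance must be multiplied by $c$. The printed expression does not change. The matrix $\boldsymbol\Omega$ above scales correctly and has the sandwich form familiar for intrinsic means (Bhattacharya and Patrangenaru, 2005).

Some bandwidth restriction is needed in (b). Suppose that $K\geq0$ has compact support and that, near $s_0$, $f_S$ is constant and $\boldsymbol\mu(s)=((s-s_0)^4,0)^\top$. Then $\boldsymbol\eta=\mathbf 0$, whereas (S4)–(S7) below give $\sqrt{nh}\,\|\hat{\boldsymbol\theta}_n\|\to\infty$ in probability when $nh^9\to\infty$.

## 5. Discussion

The saving in Theorem 1 is best seen by specializing the classical method to (1). On a great circle with angle $t$, one first rewrites each exponent as a constant plus $\kappa_k\cos(2t-\beta_k)$. One must then show that some circle makes the numbers $\kappa_ke^{i\beta_k}$ distinct, since different components can become proportional on a given circle. Next one must find $t_0$ for which the growth rates $\kappa_k\cos(2t_0-\beta_k)$ along $t_0+is$ are distinct. Only then does one pass to the limit.

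Section S1 uses neither the rewriting nor the two existence arguments. The terms other than the chosen one may have equal growth rates, or even coincide on the circle. The proof is thus a shortening of a known method, and it applies unchanged to signed weights and to spheres in any $\mathbb R^d$, $d\geq2$.

For Theorem 2, one contraction gives existence, consistency and the linear expansion together. Fixed point and inverse function arguments for estimating equations go back to Aitchison and Silvey (1958) and Foutz (1977). The kernel moment calculations are standard (Fan and Gijbels, 1996).

These comparisons have two limits. The account of Kent's method is from recollection of his paper. Also, the online supplement of Wong et al. (2016), which contains their proofs and the ten assumptions of their Theorem 2, was not available to us. Conditions (A1)–(A4) and $nh^5=O(1)$ are our formulation of the hypotheses their text describes, and we do not claim to have matched their list. Theorem 1 involves none of these conditions, and no proof below relies on either source.

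## Supplemental Material

### S1. Proof of Theorem 1

Subtract the two signals and collect terms whose vectors agree up to sign. If everything cancels, the pairs $(\tau_j,\pm\mathbf a_j)$ agree up to order, which is the assertion. Otherwise we obtain a relation

$$
\sum_{k=1}^N c_k\exp\{-(\mathbf a_k^\top\mathbf u)^2\}=0\qquad(\mathbf u\in\mathcal V),\tag{S1}
$$

with $N\ge1$, all $c_k\ne0$, and $\mathbf a_k\ne\pm\mathbf a_l$ for $k\ne l$.

Let $\mathbf a_1$ be a longest of these vectors. Choose orthonormal coordinates with $\mathbf a_1=(r,0,0)$, and write $\mathbf a_k=(x_k,y_k,z_k)$. Then $x_k^2<r^2$ for $k>1$, since $x_k^2\le\|\mathbf a_k\|^2\le r^2$ and equality would force $\mathbf a_k=\pm\mathbf a_1$.

Put $\mathbf u=(\sin t,\cos t,0)$. The left side of (S1) is an entire function of $t$ that vanishes for real $t$. It therefore vanishes at $t=is$, where $\mathbf u=(i\sinh s,\cosh s,0)$. For real $s$, the $k$th exponential there has modulus $\exp(x_k^2\sinh^2s-y_k^2\cosh^2s)$. Dividing by the first exponential gives

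$$
|c_1|\le\sum_{k>1}|c_k|\exp\{-(r^2-x_k^2)\sinh^2s\}\longrightarrow0\qquad(s\to\infty).
$$

This contradicts $c_1\ne0$. ∎

### S2. Proof of Corollary 1

We use the following result (Sontag, 2002, Theorem 2 of the arXiv version).

> Let $X$ and $U$ be connected, second countable, real-analytic manifolds with $\dim X=q$, and let $\beta:X\times U\to\mathbb R$ be analytic. For almost every $(u_1,\dots,u_{2q+1})\in U^{2q+1}$, and for all $x,x'\in X$, the equalities $\beta(x,u_i)=\beta(x',u_i)$ for all $i$ imply $\beta(x,\cdot)=\beta(x',\cdot)$.

Take $U=\mathcal V$ and $X=\mathbb R^{4I}$, with coordinates $(\tau_j,\mathbf a_j)_{j\le I}$. Let $\beta$ be the last expression in (1). Models with fewer than $I$ components are represented by adding zero weights. For almost every design, signals that agree at the first $8I+1$ directions then agree on $\mathcal V$, and Theorem 1 applies. ∎

### S3. Proof of Theorem 2

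**Step 1: The loss.** Fix $0<\delta<\pi/2-R$. For $\|\boldsymbol\omega\|\le R$ and $\|\boldsymbol\theta\|\le\delta$, the angle between $\mathbf v(\boldsymbol\omega)$ and $\mathbf v(\boldsymbol\theta)$ is less than $\pi/2$. Hence

$$
\psi(\boldsymbol\omega,\boldsymbol\theta)=\arccos^2\!\big(\cos\|\boldsymbol\omega\|\cos\|\boldsymbol\theta\|+\operatorname{sinc}\|\boldsymbol\omega\|\operatorname{sinc}\|\boldsymbol\theta\|\;\boldsymbol\omega^\top\boldsymbol\theta\big).\tag{S2}
$$

The argument is smooth in $(\boldsymbol\omega,\boldsymbol\theta)$. The function $\arccos^2$ is smooth on $[0,1]$, endpoints included, because it inverts the power series $x\mapsto\cos\sqrt x$, whose derivative has no zero on $[0,\pi^2/4]$. So the derivatives of $\psi$ up to order three are bounded on this compact set.

Write $\boldsymbol\omega=r\mathbf e$ with $r\geq 0$ and $\|\mathbf e\|=1$. Differentiating (S2) gives

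$$
\boldsymbol\psi_1(\boldsymbol\omega,\mathbf 0)=-2\boldsymbol\omega,\qquad
\boldsymbol\psi_2(\boldsymbol\omega,\mathbf 0)=2\mathbf e\mathbf e^\top+2r\cot r\,(\mathbf I_2-\mathbf e\mathbf e^\top),\tag{S3}
$$

where $r\cot r=1$ at $r=0$. The second formula shows that $\boldsymbol\Psi_0$ is positive definite. The first shows that $\boldsymbol\mu(s_0)=\mathbf 0$, because the conditional expected loss at $s_0$ is minimized at $\mathbf 0$.

**Step 2: Kernel averages.** Define

$$
w_i=\frac{K_h(S_i-s_0)}{nf_0},\qquad
\mathbf Z_n=2\boldsymbol\Psi_0^{-1}\sum_iw_i\boldsymbol\theta_i,\qquad
\mathbf H_n=\sum_iw_i\boldsymbol\psi_2(\boldsymbol\theta_i,\mathbf 0).
$$

Outside any fixed neighborhood of $s_0$, (A3) gives $K_h(s-s_0)=O(h^3)$ uniformly. That region is therefore negligible in the expectations below. Inside a small neighborhood, substitute $s=s_0+hx$ and use dominated convergence. This gives

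$$
\mathbb E\sum_i|w_i|=O(1),\qquad \mathbb E\sum_iw_i^2=O\{(nh)^{-1}\},\qquad \mathbb E\mathbf H_n\to\boldsymbol\Psi_0.
$$

In the same way, using $\boldsymbol\mu(s_0)=\mathbf 0$, $\int xK=0$ and a second order Taylor expansion of $f_S\boldsymbol\mu$,

$$
\mathbb E\mathbf Z_n=\frac2{f_0}\boldsymbol\Psi_0^{-1}\int K(x)\,(f_S\boldsymbol\mu)(s_0+hx)\,dx=h^2\boldsymbol\eta+o(h^2),\tag{S4}
$$

$$
nh\operatorname{Var}\mathbf Z_n=\frac4{f_0^2}\boldsymbol\Psi_0^{-1}\!\left[\int K^2(x)\{f_S(\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^\top)\}(s_0+hx)\,dx\right]\!\boldsymbol\Psi_0^{-1}-h\,\mathbb E\mathbf Z_n\mathbb E\mathbf Z_n^\top\to\boldsymbol\Omega.\tag{S5}
$$

By the Markov and Chebyshev inequalities, $\sum_i|w_i|=O_p(1)$, $\mathbf H_n=\boldsymbol\Psi_0+o_p(1)$ and $\mathbf Z_n=o_p(1)$. The independent summands of $\sqrt{nh}\,\mathbf Z_n$ are uniformly $O\{(nh)^{-1/2}\}$, so Lindeberg's condition holds and

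$$
\sqrt{nh}\,(\mathbf Z_n-\mathbb E\mathbf Z_n)\Rightarrow\mathcal N_2(\mathbf 0,\boldsymbol\Omega).\tag{S6}
$$

**Step 3: A contraction.** On $\|\boldsymbol\theta\|\le\delta$, the stationary points of $M_n$ are the fixed points of

$$
T(\boldsymbol\theta)=\boldsymbol\theta-\boldsymbol\Psi_0^{-1}\sum_iw_i\boldsymbol\psi_1(\boldsymbol\theta_i,\boldsymbol\theta).
$$

By Step 1, $T(\mathbf 0)=\mathbf Z_n$, and there is a constant $C$ such that, in operator norm,

$$
\|T'(\boldsymbol\theta)\|\le\|\mathbf I_2-\boldsymbol\Psi_0^{-1}\mathbf H_n\|+C\|\boldsymbol\theta\|\sum_i|w_i|.
$$

Let $\epsilon_n$ be the right side with $\|\boldsymbol\theta\|$ replaced by $2\|\mathbf Z_n\|$. By Step 2, $\epsilon_n=o_p(1)$, and the event $\{\epsilon_n\le1/2,\ 2\|\mathbf Z_n\|\le\delta\}$ has probability tending to one.

On this event, $T$ is $\epsilon_n$-Lipschitz on the ball $\|\boldsymbol\theta\|\le2\|\mathbf Z_n\|$ and maps it into itself. Its iterates from $\mathbf 0$ therefore converge to a measurable fixed point $\hat{\boldsymbol\theta}_n$, and

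$$
\|\hat{\boldsymbol\theta}_n-\mathbf Z_n\|=\|T(\hat{\boldsymbol\theta}_n)-T(\mathbf 0)\|\le2\epsilon_n\|\mathbf Z_n\|.\tag{S7}
$$

Off the event, set $\hat{\boldsymbol\theta}_n=\mathbf Z_n$, so that (S7) still holds. This proves (a). The same bound on $T'$ shows that any other consistent sequence of solutions equals $\hat{\boldsymbol\theta}_n$ with probability tending to one.

If $nh^5=O(1)$, then (S4) and (S6) give $\sqrt{nh}\,(\mathbf Z_n-h^2\boldsymbol\eta)\Rightarrow\mathcal N_2(\mathbf 0,\boldsymbol\Omega)$ and $\sqrt{nh}\,\mathbf Z_n=O_p(1)$. By (S7), $\sqrt{nh}\,(\hat{\boldsymbol\theta}_n-\mathbf Z_n)=o_p(1)$, which proves (b). ∎

## References

Aboussalah, A. M. (2026). The curved exponential family of cylindrical distributions: m-projection, curvature and a test of the von Mises–Fisher component. arXiv:2611.28598.

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Annals of Mathematical Statistics* **29** 813–828.

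Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Annals of Statistics* **33** 1225–1259.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London.

Foutz, R. V. (1977). On the unique consistent solution to the likelihood equations. *Journal of the American Statistical Association* **72** 147–148.

Kent, J. T. (1983). Identifiability of finite mixtures for directional data. *Annals of Statistics* **11** 984–988.

Scherrer, B. and Warfield, S. K. (2010). Why multiple b-values are required for multi-tensor models. Evaluation with a constrained log-Euclidean model. In *2010 IEEE International Symposium on Biomedical Imaging* 1389–1392.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* **12** 553–583. arXiv:math/0111135.

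Syrota, S., Lopez I Serrano, A., Franck, J. and Hauberg, S. (2026). Identifiable alignment of unpaired representations. arXiv:2611.11460.

Tabelow, K., Voss, H. U. and Polzehl, J. (2012). Modeling the orientation distribution function by mixtures of angular central Gaussian distributions. *Journal of Neuroscience Methods* **203** 200–211.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics* **34** 1265–1269.

Tuch, D. S., Reese, T. G., Wiegell, M. R., Makris, N., Belliveau, J. W. and Wedeen, V. J. (2002). High angular resolution diffusion imaging reveals intravoxel white matter fiber heterogeneity. *Magnetic Resonance in Medicine* **48** 577–582.

Wong, R. K. W., Lee, T. C. M., Paul, D., Peng, J. and the Alzheimer's Disease Neuroimaging Initiative (2016). Fiber direction estimation, smoothing and tracking in diffusion MRI. *Annals of Applied Statistics* **10** 1137–1156. arXiv:1406.0581.

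Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics* **39** 209–214.
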